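\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Lemma]{Definition}

\newcommand{\G}{\mathsf{G}}
\newcommand{\Pad}{\mathsf{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\norm}[1]{\lVert #1\rVert_1}
\newcommand{\wB}{w_{\mathrm{p}}^{\mathrm{BSC,min}}}
\newcommand{\wA}{w_{\mathrm{p}}^{\mathrm{AWGNC,min}}}

\title{Linear BSC Pseudo-Weight Does Not Protect Regular LDPC Codes\\
       under Unsaturated Message-Passing Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vontobel and Koetter proposed graph-cover decoding as a model for
message-passing iterative decoding, and asked how good this model is. We show
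that in the worst case it gives no guarantee at all, even for regular LDPC
codes of any prescribed girth.

For all $3\le j<k$ and all $g$ we construct arbitrarily long $(j,k)$-regular
codes of girth at least $g$ on which graph-cover decoding corrects every
pattern of up to a constant fraction of errors. Nevertheless, one pattern of
boundedly many errors keeps the min-sum algorithm wrong at every iteration.
The same holds for the sum-product algorithm if the crossover probability of
the channel is below an explicit constant. Both algorithms use the flooding
schedule and no saturation, and the construction can be adapted to any fixed
damping.

The number of errors is at most exponential in $g$, and for undamped min-sum
decoding an exponential dependence is unavoidable. We also obtain regular
codes whose block error threshold on the binary symmetric channel is positive
under graph-cover decoding and zero under both algorithms.
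\end{abstract}

\section{Introduction}
\label{sec:intro}

A message-passing iterative decoding (MPID) algorithm, such as the sum-product
algorithm (SPA) or the min-sum algorithm (MSA), acts in the same way on a
Tanner graph and on its finite covers. Starting from this observation,
Vontobel and Koetter~\cite{VK} introduced graph-cover decoding (GCD). They
showed that GCD is equivalent to the linear programming (LP) decoder of
Feldman, Wainwright, and Karger~\cite{FWK}, and that it is governed by the
fundamental polytope. They then proposed this polytope, and in particular its
minimum pseudo-weights, as a tool for predicting the behavior of MPID. In their
conclusions they note that repeating a check changes MPID without changing the
polytope, and they ask how far the model can be trusted.

There is much evidence in favor of the model. The computation-tree conditions
that guarantee success of the MSA~\cite{Wiberg} are closely related to
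conditions that guarantee success of LP decoding~\cite{KV,ADS}. Sufficiently
strong expansion lets both LP decoding~\cite{FMSSW} and suitable
message-passing decoders~\cite{BM} correct a constant fraction of errors.

It is also known that the model is not exact. Kelley and Sridhara~\cite{KS}
and Axvig et al.~\cite{Axvig} studied how pseudo-codewords of computation
trees differ from those of finite covers. The work closest to ours is by
Stepanov~\cite{Stepanov}. He gave a code of length $4$ and minimum
pseudo-weight $4$ on which the MSA cycles at squared distance $24/7$ from the
transmitted signal. For Tanner's $(3,5)$-regular $[155,64,20]$ code he found
numerically a failure at squared distance $11.48$, against about $16.4$ for LP
decoding.

Such examples leave open the possibility that the polytope is correct up to a
constant factor, at least for regular codes without short cycles. There is a
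specific reason to expect this. When the column weight is constant and
messages are not saturated, correct messages normally grow faster than the
wrong messages inside a trapping set. In the linear model of Butler and
Siegel~\cite{BS} they therefore overcome every elementary trapping set that is
not a codeword.

In this paper we rule out that possibility. For every pair of degrees
$3\le j<k$ and every fixed girth, we construct codes on which GCD corrects
$\Omega(n)$ errors while $O(1)$ errors defeat the SPA and the MSA. We are not
aware of an earlier unbounded separation in this direction for regular codes.
The mechanism is a trapping set that slows down the growth of the very
messages that should correct it. These messages come from a part of the graph
that has linear size, and this size is what makes the pseudo-weights large.

The paper is organized as follows. After an example and some notation,
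Sec.~\ref{sec:main} states the main result and its consequences.
Sec.~\ref{sec:rigid} develops a criterion for large pseudo-weight.
Sec.~\ref{sec:construction} describes the graphs, and Sec.~\ref{sec:mpid}
analyzes MPID on them. Sec.~\ref{sec:conclusions} discusses limitations and
open problems. The longer proofs are collected in the appendix.

\subsection{Motivating Example}
\label{sec:example}

If irregular graphs and four-cycles are allowed, a separation is easy to
obtain. (The notation is that of Sec.~\ref{sec:notation}.) Take a
$(j,k)$-regular Tanner graph of girth at least six, and repeat one check $f$
so that it occurs $4j+1$ times. The fundamental polytope does not change. Run
the undamped MSA with a single error, located at a neighbor of $f$.

Every check other than a copy of $f$ has at least two neighbors outside $f$.
By induction, the messages sent by these checks and by the variable nodes
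outside $f$ have magnitude at most $j^t$ at iteration $t$. The messages
entering the copies of $f$ have magnitude at least $j^t$, because
$4j\cdot j^t-(j-1)j^t-1\ge j^{t+1}$. Thus the next sign of each neighbor of
$f$ is the product of the current signs of the other neighbors. One negative
sign turns into $k-1$ negative signs. This pattern persists if $k$ is odd and
alternates with the initial one if $k$ is even. The error is never corrected.

Here the wrong messages win because their variable nodes have larger degree
than the others. In a regular graph they cannot grow faster than correct
messages do in the absence of noise. Our task is therefore to make the correct
messages grow more slowly, and to do so permanently.

\subsection{Notation}
\label{sec:notation}

Throughout, $3\le j<k$ are the column and row weights, and $d=j-1$. We allow
Tanner graphs to have parallel edges, and count these as cycles of length two.
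A graph of girth at least four is the Tanner graph of a parity-check matrix.
An edge $e$ has a variable end $v(e)$ and a check end $f(e)$.

Fix a damping parameter $0<\alpha\le1$. Given log-likelihood ratios (LLRs)
$\lambda_v$, the decoder starts from $\mu_e(0)=\lambda_{v(e)}$ and computes
\begin{align}
 \nu_e(t)&=\Phi\bigl(\mu_{e'}(t):\ e'\ne e,\ f(e')=f(e)\bigr),
 \label{eq:check}\\
 \mu_e(t+1)&=(1-\alpha)\mu_e(t)
   +\alpha\Bigl(\lambda_{v(e)}+\sum_{e'\ne e,\ v(e')=v(e)}\nu_{e'}(t)\Bigr).
 \label{eq:var}
\end{align}
For the MSA, $\Phi(x)=\prod_i\operatorname{sgn}(x_i)\cdot\min_i|x_i|$. For the
SPA, $\Phi(x)=2\operatorname{artanh}\prod_i\tanh(x_i/2)$. The usual algorithms
have $\alpha=1$, and $\alpha<1$ is the modification considered
in~\cite[Sec.~1.1]{VK}. Decisions are based on the signs of the beliefs
$B_v(0)=\lambda_v$ and $B_v(t+1)=\lambda_v+\sum_{v(e)=v}\nu_e(t)$.

We assume that the all-zeros codeword is sent. An error pattern \emph{defeats}
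a decoder if some variable node has a negative belief at every iteration
$t\ge0$. In that case no stopping rule can produce the transmitted codeword.

On the binary symmetric channel (BSC) with crossover probability $p$, we divide
all messages by $\Lambda=\ln\frac{1-p}{p}$, so that $\lambda_v=\pm1$. For both
algorithms, the sign of $\Phi(x)$ is the product of the signs of the inputs,
and $|\Phi(x)|$ is a non-decreasing function of their magnitudes. Moreover,
\begin{equation}
 \min_i|x_i|-\kappa\le|\Phi(x)|\le\min_i|x_i|,
 \qquad\text{and hence}\qquad \Phi(x)\ge\min_i x_i-\kappa.
 \label{eq:Phi}
\end{equation}
Here $\kappa=0$ for the MSA and $\kappa=\ln(k-1)/\Lambda$ for the SPA. The
latter value follows from the inequality $e^{-|\Phi(x)|}\le\sum_ie^{-|x_i|}$
for the unnormalized rule. For the SPA we assume
\[
 p\le p^*:=\frac1{1+(k-1)^{j-1}},
\]
so that $d\kappa\le1$ for both algorithms.

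For a non-negative vector $\omega$ indexed by the variable nodes, define the
\emph{violation} of a check $f$, and the total violation, by
\[
 V_f(\omega)=\Bigl(2\max_{f(e)=f}\omega_{v(e)}
                   -\sum_{f(e)=f}\omega_{v(e)}\Bigr)^{+},
 \qquad V(\omega)=\sum_fV_f(\omega).
\]
The fundamental cone consists of the $\omega\ge0$ with
$V(\omega)=0$~\cite[Sec.~5]{VK}. Let $F(a)$ be the sum of the $a$ largest
entries of $\omega$, interpolated linearly. The BSC pseudo-weight of
$\omega\neq0$ is $2F^{-1}(\norm{\omega}/2)$. Its pseudo-weight for the additive
white Gaussian noise channel (AWGNC) is
$\norm{\omega}^2/\lVert\omega\rVert_2^2$. The minima over the cone are denoted
by $\wB$ and $\wA$. GCD corrects every pattern of fewer than $\wB/2$
errors~\cite[Sec.~6]{VK}.

\section{The Separation and its Consequences}
\label{sec:main}

\begin{Proposition}
\label{prop:main}
Fix $3\le j<k$ and $0<\alpha\le1$. There is a constant $c=c(j,k,\alpha)$ such
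that, for all integers $g\ge6$ and $N\ge c$, there is a $(j,k)$-regular
parity-check matrix $\HH$ of length $n\le c\,k^gN$ and girth at least $g$ with
the following properties.
\begin{itemize}
\item[(a)] $\wB(\HH)\ge N$ and $\wA(\HH)\ge N^{1/c}$.
\item[(b)] There is a pattern $\Err$ of at most $c\,k^g$ errors that defeats
 the MSA for every $0<p<1/2$ and defeats the SPA for every $0<p\le p^*$.
\end{itemize}
\end{Proposition}

\begin{proof}
See the end of Sec.~\ref{sec:mpid}.
\end{proof}

For fixed $g$ these codes are asymptotically good: the rate is at least
$1-j/k$ and the minimum distance is at least $N=\Omega(n)$. The gap between
$\Omega(n)$ and $O(1)$ errors is of the largest possible order. In particular,
no unbounded function of the minimum pseudo-weights can be a lower bound on
the number of errors that MPID corrects. The girth may also grow. For every
$\epsilon>0$, a small enough multiple of $\log N$ as $g$ gives codes of
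logarithmic girth with $\wB\ge n^{1-\epsilon}$ and $|\Err|\le n^{\epsilon}$.

The exponential dependence on $g$ in (b) is necessary for the undamped MSA. By
Wiberg's analysis~\cite{Wiberg}, its decision at iteration $t<g/4$ is correct
whenever there are fewer than $d^t/2$ errors. Thus, up to the base of the
exponential, knowing that the pseudo-weight is large adds nothing to the
worst-case guarantee that the girth already provides.

\begin{Corollary}
\label{cor:threshold}
Fix $j,k,\alpha,g$ as above. There are $p_0>0$ and a sequence of
$(j,k)$-regular matrices of girth at least $g$ such that, on every BSC with
$0<p<p_0$, the block error probability tends to $0$ under GCD and to $1$ under
the MSA and the SPA. The latter holds for every stopping rule.
\end{Corollary}

\begin{proof}
Take the direct sum of $2^n$ copies of $\HH$, and let $N\to\infty$. Put
$\zeta=1/(2ck^g)$. GCD can fail only if some copy has at least $\zeta n$
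errors. This has probability at most $4^np^{\zeta n}$, which tends to zero if
$p<4^{-1/\zeta}$. Each copy receives exactly the pattern $\Err$ with
probability at least $p^{|\Err|}(1-p)^n$. For $p\le p^*$, MPID therefore
succeeds with probability at most $\exp\bigl(-p^{|\Err|}(2-2p)^n\bigr)$, which
also tends to zero.
\end{proof}

\begin{Corollary}
\label{cor:awgnc}
Use the code of Prop.~\ref{prop:main} on the AWGNC with
$\mathrm{SNR}=E_{\mathrm c}/N_0$, and let $P_{\mathrm B}$ be the block error
probability. Under the MSA or the SPA with any fixed iteration limit $T$,
\[
 \limsup_{\mathrm{SNR}\to\infty}\frac{-\ln P_{\mathrm B}}{\mathrm{SNR}}
 \le4c\,k^g .
\]
This bound depends neither on $T$ nor on $N$. Under GCD the corresponding
limit is $\wA(\HH)\ge N^{1/c}$.
\end{Corollary}

\begin{proof}
Scale the signal points to $\pm1$. Let $y$ be the received vector that equals
$-1$ on $\Err$ and $+1$ elsewhere. By continuity, the MSA belief in (b) is at
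most a fixed negative number at all iterations up to $T$, throughout some
neighborhood of $y$. As $\mathrm{SNR}\to\infty$, the normalized SPA beliefs at
these iterations converge uniformly to the MSA beliefs,
by~\eqref{eq:Phi}. The neighborhood has probability at least
$\exp(-(4|\Err|+o(1))\,\mathrm{SNR})$. The statement about GCD follows from
the pairwise error probabilities in~\cite[Sec.~6.1]{VK} and a union bound over
the vertices of the polytope.
\end{proof}

\section{Graph Covers and Rigid Tanner Graphs}
\label{sec:rigid}

The graphs that we need contain trapping sets, so the usual expansion
criteria are too strong for them. We use the following property instead.

\begin{Definition}
A Tanner graph is \emph{$(s,\eta)$-rigid} if $V(\omega)\ge\eta\norm{\omega}$
for every $\omega\ge0$ with at most $s$ non-zero entries.
\end{Definition}

\begin{Lemma}
\label{lem:rigid}
Let $\HH$ be $(j,k)$-regular, of length at least $s$, and $(s,\eta)$-rigid for
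an integer $s\ge1$ and some $\eta>0$. Put $\gamma=1+jk/\eta$. Then
\[
 \wB(\HH)\ge2\lfloor2^{-\gamma}s\rfloor,\qquad \wA(\HH)\ge s^{1/\gamma}.
\]
\end{Lemma}

\begin{proof}
See Sec.~\ref{app:rigid}. The argument is in the spirit of the null-space
estimates for expanders in~\cite{BGIKS,GLR}.
\end{proof}

Covers allow us to ignore short cycles until the last step.

\begin{Lemma}
\label{lem:cover}
For every $g\ge3$, a Tanner graph with all degrees at most $k$ has a cover of
degree at most $k^g$ and girth at least $g$. Every cover of an
$(s,\eta)$-rigid graph is $(s,\eta)$-rigid.
\end{Lemma}

\begin{proof}
See Sec.~\ref{app:cover}.
\end{proof}

We will first build checks of degree less than $k$, and then fill them up with
edges from an auxiliary graph.

\begin{Definition}
In an \emph{open} Tanner graph, some edges, called \emph{stubs}, have a
variable end but no check end. All walks are non-backtracking, and the
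\emph{size} of a walk is its number of visits to variable nodes. An open graph
is \emph{$\ell$-separated} if every walk that enters by a stub and leaves by a
stub has size greater than $\ell$.
\end{Definition}

\begin{Lemma}
\label{lem:pad}
For every $\ell\ge6$ there is a constant $b=b(j,k,\ell)$ with the following
property. For all integers $s\ge b$ and all multiples $P\le s$ of $k$, there
is an $\ell$-separated, $(s,1/6)$-rigid open graph with exactly $P$ stubs and
at most $bs$ variable nodes. Its check nodes have degree $k$, and its variable
nodes have degree $j$, stubs included.
\end{Lemma}

\begin{proof}
See Sec.~\ref{app:pad}.
\end{proof}

\section{The Construction}
\label{sec:construction}

We construct a $(j,k)$-regular graph $\G$ with parallel edges. It depends on a
constant $r\ge3$, chosen in Sec.~\ref{sec:mpid}, and on a large depth $h$.

Every variable node has $j$ \emph{slots} for edges. To \emph{link} two slots
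is to join them to a new check node, called a link. To \emph{cap} a slot is to
link it to a new variable node whose other $d$ slots are all joined to one new
check node, called a cap check. Since $k\ge d+2$, a cap check has room for
further edges.

\medskip\noindent\textbf{Step 1: cells.}
Link $35$ variable nodes into a path. This leaves $35(j-2)+2$ free slots. One
of them is the \emph{parent slot}. Four others each start a \emph{corridor}:
the slot is linked to a new variable node, which is linked to a second new
variable node. One free slot of the second node is a \emph{child slot}. The
other $j-2$ free slots at each of the two nodes are \emph{drains}. Cap all
remaining slots of the path. A cell thus has one parent slot, four child
slots, $8(j-2)$ drains, and at least $32(j-2)$ cap checks.

\medskip\noindent\textbf{Step 2: the funnel.}
Place a cell at each vertex of the complete $4$-ary tree of depth $h$. For
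each non-root cell, link its parent slot to a child slot of its parent, and
join its drains to cap checks of its parent. Each cap check receives at most
one drain. Cap the drains of the root cell.

Finally, link the child slots of the $4^h$ leaf cells in pairs, according to a
$4$-regular graph on these cells in which every set $X$ of at most half the
vertices has at least $c_0|X|$ outgoing edges. Such graphs exist for an
absolute constant $c_0>0$ and all large $h$~\cite{Bollobas}.

\medskip\noindent\textbf{Step 3: the brake.}
Add two variable nodes $z$ and $z'$. Link $z$ to the parent slot of the root,
and let $e_0$ be the edge of this link at $z$. Add two check nodes $f_+$ and
$f_-$, and join $f_\pm$ to $z$ by an edge $e_\pm$ and to $z'$ by an edge
$e'_\pm$. Cap the remaining slots of $z$ and $z'$. Let $f_0$ be one of the cap
checks created at $z'$. From now on, all these nodes belong to the root cell
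of the funnel, and $f_+$ counts as a link.

\medskip\noindent\textbf{Step 4: the trap.}
Take a connected $j$-regular graph of girth greater than $2r+1$, depending
only on $j$ and $r$, and delete an edge that lies on a cycle. Turn the
vertices into variable nodes and the remaining edges into links. Two slots
remain free. Join one to $f_-$ and the other to $f_0$.

\medskip\noindent\textbf{Step 5: the pads.}
Take $k$ disjoint copies of everything built so far, and put $s=4^h/2$. Raise
all check degrees to $k$ by attaching the stubs of two open graphs $\Pad_1$
and $\Pad_2$. The graph $\Pad_1$ serves the checks $f_+$, $f_-$ and the links
of the traps. The graph $\Pad_2$ serves all other checks. Both stub counts are
multiples of $k$ and are $O(s)$. By Lemma~\ref{lem:pad} we may take both
graphs to be $(2r+1)$-separated, $(s,1/6)$-rigid, and of size $O(s)$.

\medskip
The drains play no role in the next lemma. The links alone force every
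pseudo-codeword to spread out.

\begin{Lemma}
\label{lem:Grigid}
The graph $\G$ has between $s$ and $O(s)$ variable nodes and is
$(s,\eta)$-rigid. The implied constant and $\eta>0$ depend only on $j$, $k$,
and $r$.
\end{Lemma}

\begin{proof}
See Sec.~\ref{app:Grigid}.
\end{proof}

\section{Message Passing on the Constructed Graph}
\label{sec:mpid}

We put an error on every variable node of every trap, and nowhere else. The
idea is as follows. The trap sends a negative message to $f_-$, so $f_-$
inverts the messages between $z$ and $z'$, while $f_+$ does not. These two
contributions partly cancel. A check node cannot send more than its weakest
input, and so the drains pass the resulting loss to the entire funnel. Messages
in the root cell then grow at a rate strictly below the noiseless rate. The
trap loses only two of its many edges, and its growth rate is higher.

To make this precise, consider one funnel, and call an edge a \emph{funnel
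edge} if its variable end lies in this funnel. Assign to each funnel edge $e$
a \emph{partner} $\pi(e)\ne e$ at the same check node. At a link, and at
$f_-$, the partner is the other funnel edge. At a cap check, it is one of the
$d$ parallel edges. By~\eqref{eq:Phi},
\begin{equation}
 |\nu_e(t)|\le|\mu_{\pi(e)}(t)|.
 \label{eq:partner}
\end{equation}
This bound holds whatever the signs are and whatever happens in $\Pad_2$.

\begin{Definition}
The \emph{states} are the funnel edges and one extra state $\Delta$, which
belongs to the root cell. A funnel edge belongs to the cell of its variable
end. The matrix $Q$ acts on functions $x$ of the states by
\begin{align*}
 (Qx)(e)&=\sum_{e'\ne e,\ v(e')=v(e)}x(\pi(e'))\qquad(e\ne e_0),\\
 (Qx)(e_0)&=x(\Delta)+\sum_{e'\notin\{e_0,e_+,e_-\},\ v(e')=z}x(\pi(e')),\\
 (Qx)(\Delta)&=x(e_+)+x(e_-).
\end{align*}
\end{Definition}

All row sums of $Q$ are at most $d$, and the row sum at $e_0$ is $d-1$. The
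next lemma says that this single defect lowers the growth rate by an amount
that does not depend on the size of the funnel.

\begin{Lemma}
\label{lem:drift}
There are constants $1<\rho_0<d$ and $C_0$, depending only on $j$, and a
function $\psi\ge1$ on the states, such that $Q\psi\le\rho_0\psi$ everywhere
and $\psi\le C_0$ on the root cell.
\end{Lemma}

\begin{proof}
See Sec.~\ref{app:drift}.
\end{proof}

Fix $\rho_0<\rho_1<\rho_2<d$, and put
\[
 \bar\rho_i=1-\alpha+\alpha\rho_i,\qquad
 C_1=\max\Bigl\{1,\frac2{\rho_1-\rho_0}\Bigr\},\qquad C=C_0C_1 .
\]
None of these numbers depends on $r$ or $h$. We now choose $r\ge3$ so that
\begin{equation}
 (C+1)\rho_2^{-r}\le d-\rho_2,\qquad C\bar\rho_1^{\,r}\le\bar\rho_2^{\,r}.
 \label{eq:r}
\end{equation}

\begin{Lemma}
\label{lem:fail}
Suppose that $d\kappa\le1$, that $\lambda_v=-1$ on the traps, and that
$\lambda_v=+1$ elsewhere. Then the trap variable node adjacent to $f_-$ has
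belief at most $-1$ at every iteration.
\end{Lemma}

\begin{proof}
See Sec.~\ref{app:fail}.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:main}]
Let $\eta$ be as in Lemma~\ref{lem:Grigid}, and put $\gamma=1+jk/\eta$. Choose
the least $h$ for which $s=4^h/2$ satisfies
$2\lfloor2^{-\gamma}s\rfloor\ge N$. Then $N\le s=O(N)$, and $h$ is large enough
for the construction if $c$ is large. Let $\HH$ be the matrix of a cover of
$\G$ of degree at most $k^g$ and girth at least $g$. It is $(j,k)$-regular and
has length $O(k^gN)$. Part (a) follows from Lemmas~\ref{lem:rigid},
\ref{lem:cover}, and~\ref{lem:Grigid}.

Let $\Err$ be the preimage of the $k$ traps, so that $|\Err|=O(k^g)$. The LLR
vector on the cover is the lifting of the one in Lemma~\ref{lem:fail}. By
induction on $t$ in~\eqref{eq:check} and~\eqref{eq:var}, each edge of the
cover carries the same messages as its image in $\G$. Part (b) follows from
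Lemma~\ref{lem:fail}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

Regularity, large girth, and a linear minimum BSC pseudo-weight together do
not make the unsaturated SPA or MSA correct more than a bounded number of
errors. A theorem that derives stronger worst-case guarantees for these
algorithms from the minimum pseudo-weights therefore needs a further
hypothesis on the graph.

The result has several limitations. Our codes are specially constructed and
the constants are large, so we make no claim about random or practical codes.
Cor.~\ref{cor:threshold} concerns block errors, and the codes used there have
only logarithmic minimum distance. Cor.~\ref{cor:awgnc} takes the high-SNR
limit with the iteration limit fixed.

We mention three open problems. Firstly, is there an equally large separation
in the opposite direction? That is, can MPID correct $\Omega(n)$ errors on
regular codes of large girth whose minimum BSC pseudo-weight is bounded?
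Secondly, what is the smallest base of the exponential in
Prop.~\ref{prop:main}(b)? Thirdly, can Cor.~\ref{cor:threshold} be achieved by
codes of linear pseudo-weight?

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rigid}}
\label{app:rigid}

Let $\omega\ne0$ lie in the fundamental cone, and let $1\le a<s$ be an
integer. Let $\tau$ be the $(a+1)$-th largest entry of $\omega$, and put
$\omega'_v=(\omega_v-\tau)^+$. The vector $\omega'$ has at most $a$ non-zero
entries, and these meet at most $ja$ checks. For a neighbor $u$ of such a
check,
\[
 \omega'_u\le\omega_u\le\sum_v\omega_v\le\sum_v\omega'_v+(k-1)\tau,
\]
where $v$ runs over the other neighbors. Hence
$\eta\norm{\omega'}\le V(\omega')\le jka\tau$, and so
$F(a)=\norm{\omega'}+a\tau\le\gamma a\tau$. It follows that
\[
 F(a+1)=F(a)+\tau\ge F(a)\Bigl(1+\frac1{\gamma a}\Bigr)
 \ge F(a)\Bigl(\frac{a+1}{a}\Bigr)^{1/\gamma}.
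\]
Multiplying these inequalities gives $F(a)\le(a/s)^{1/\gamma}\norm{\omega}$
for $1\le a\le s$. The choice $a=\lfloor2^{-\gamma}s\rfloor$ gives the first
bound, which is trivial if this number is zero. The choice $a=1$, together
with $\lVert\omega\rVert_2^2\le F(1)\norm{\omega}$, gives the second.

\subsection{Proof of Lemma~\ref{lem:cover}}
\label{app:cover}

By the theorem of Erd\H{o}s and Sachs~\cite{ES}, there is a $k$-regular graph
of girth at least $g$ with $M\le k^g$ vertices. Its bipartite double cover
$\mathsf{D}$ also has girth at least $g$. By K\H{o}nig's theorem, $\mathsf{D}$
is a union of $k$ perfect matchings, which we view as permutations
$\pi_1,\dots,\pi_k$ of $\{1,\dots,M\}$. By the same theorem, the given Tanner
graph has a proper edge coloring with $k$ colors.

For each edge $e$ of color $i$ and each $m$, join $(v(e),m)$ to
$(f(e),\pi_i(m))$. This defines an $M$-cover. Its projection to $\mathsf{D}$ is
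injective on the edges at each node, so it maps cycles to closed
non-backtracking walks. The girth of the cover is therefore at least $g$.

Now let $\tilde\omega\ge0$ be a vector on any cover, and let $\omega$ be
obtained by summing over the fibers. This preserves the $\ell_1$-norm and does
not increase the number of non-zero entries. The values of $\omega$ on the
edges of a check are the sums of the values of $\tilde\omega$ on the edges of
its copies. Since $V_f$ is convex and positively homogeneous,
$V(\omega)\le V(\tilde\omega)$. Rigidity thus passes to the cover.

\subsection{Proof of Lemma~\ref{lem:pad}}
\label{app:pad}

We use the following standard fact, see~\cite{BM} and~\cite[Ch.~8]{RU}. Since
$3/5<1-1/j$, there is an $a>0$ such that, for all large multiples $n_0$ of
$k$, some $(j,k)$-regular graph with $n_0$ variable nodes has the property
that every set $S$ of at most $an_0$ variable nodes has a neighborhood
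$\partial S$ of size at least $\frac35j|S|$.

Choose $n_0=O(s)$ with $an_0\ge s$ and $n_0\ge k^{2\ell+1}s$. If $\omega\ge0$
has at most $s$ non-zero entries and $S_\tau=\{v:\omega_v>\tau\}$, then
\[
 V(\omega)\ge\int_0^\infty\bigl(2|\partial S_\tau|-j|S_\tau|\bigr)\,d\tau
 \ge\frac j5\norm{\omega}\ge\frac35\norm{\omega}.
\]
By Lemma~\ref{lem:cover} we can pass to a cover of bounded degree that is
$(s,3/5)$-rigid and has girth greater than $2\ell$. A ball of radius $2\ell$
contains fewer than $k^{2\ell+1}$ nodes. We can therefore greedily select
$P/k$ checks with pairwise distances greater than $2\ell$. Delete these checks
and keep their edges as stubs. The resulting open graph is $\ell$-separated.

It remains to prove rigidity. From now on, $V$ refers to the remaining checks.
For $i=0,1,2$, let $\Sigma_i$ be the sum of $\omega$ over the final variable
nodes of all walks of size $i+1$ that enter by a stub. Two different walks of
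size at most three that enter by stubs cannot end at the same node. Otherwise,
cancelling their common final part would give a walk of size at most six from
a stub to a stub. In particular, $\Sigma_2\le\norm{\omega}$.

For $i=0,1$, each variable node $u$ counted in $\Sigma_i$ has $d$ onward
checks $f$. At each of them, $\omega_u$ is at most $V_f(\omega)$ plus the sum
of the other entries. Hence $d\Sigma_i\le V(\omega)+\Sigma_{i+1}$, and so
$\Sigma_0\le V(\omega)+\norm{\omega}/4$. The total violation of the deleted
checks is at most $\Sigma_0$. Therefore
\[
 \tfrac35\norm{\omega}\le V(\omega)+\Sigma_0
 \le2V(\omega)+\tfrac14\norm{\omega},
\]
which gives $V(\omega)\ge\norm{\omega}/6$.

\subsection{Proof of Lemma~\ref{lem:Grigid}}
\label{app:Grigid}

The bounds on the size are clear from the construction. Let $\omega\ge0$ have
at most $s$ non-zero entries, and write $V=V(\omega)$. We bound the mass of
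$\omega$ on the pads, the funnels, and the traps, in this order.

\emph{Pads.} By the rigidity of $\Pad_1$ and $\Pad_2$, their total mass is at
most $6V$. If $f$ is a link between $u$ and $v$, then $|\omega_u-\omega_v|$ is
at most $V_f(\omega)$ plus the mass of the pad nodes at $f$. Each pad node has
at most one stub. Summing over all links of the funnels and traps gives
\begin{equation}
 D:=\sum_{\text{links }uv}|\omega_u-\omega_v|\le7V.
 \label{eq:D}
\end{equation}

\emph{Funnels.} Let $X$ be a set of at most $s$ cells of one funnel, with
$x_0$ leaves and $x_1$ other cells. Let $b(X)$ be the number of links that
leave $X$. The graph on the leaves gives $b(X)\ge c_0x_0$. The non-leaf cells
of $X$ have $4x_1$ children, of which at most $x_0+x_1$ lie in $X$. Hence
$b(X)\ge3x_1-x_0$. Together these give $(1+2/c_0)\,b(X)\ge|X|$.

Now let $Y$ be a set of at most $s$ variable nodes of the funnel, and let $X$
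be the set of cells contained in $Y$. Call a cell \emph{split} if it meets $Y$
without being contained in it. Each cell is connected by its links, so each
split cell contains a link that leaves $Y$. A link that leaves $X$ either
leaves $Y$ or ends in a split cell, and a cell has at most five links to other
cells. Since cells have bounded size, at least $c_1|Y|$ links leave $Y$, for
some $c_1=c_1(j)>0$. We apply this to the level sets of $\omega$ and
integrate. The mass of the funnels is thus at most $D/c_1=O(V)$.

\emph{Traps.} Let $u$ be the trap node adjacent to $f_-$. Then $\omega_u$ is
at most $V_{f_-}(\omega)+\omega_z+\omega_{z'}$ plus the mass of some pad
nodes, and so $\omega_u=O(V)$. The trap is connected by links, so all its
entries are at most $\omega_u+D$. It has bounded size, and hence mass $O(V)$.

Altogether, $\norm{\omega}=O(V)$.

\subsection{Proof of Lemma~\ref{lem:drift}}
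\label{app:drift}

We use a drift argument of the Foster--Lyapunov type. Regard $Q/d$ as the
transition matrix of a Markov chain that is killed with the missing
probability. In the state $e$, the chain has arrived at $v(e)$ by the edge $e$.
It chooses one of the other $d$ edges at $v(e)$ uniformly and moves to the
partner of that edge. The only exceptions are $e_0$ and $\Delta$. In the state
$e_0$ the chain is killed with probability $1/d$.

The \emph{level} of a state is the depth of its cell. A step is a \emph{jump}
if it uses a drain of a non-root cell, or crosses a link at a child slot in
either direction. An \emph{entry state} is a state that can result from a
jump. Let $\sigma$ be the number of steps up to the first jump or the killing.
We need two facts.

\begin{itemize}
\item[(i)] The time $\sigma$ has a geometric tail, uniformly in $h$ and in the
 initial state. From every state of the root cell, the chain is killed before
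 it jumps with probability at least some $q=q(j)>0$.

 Indeed, cells have bounded size, and the chain can turn around at any cap. In
 a non-root cell it can always reach a jump, or reach a cap and from there the
 parent slot. In the root cell the drains are capped. There it can always
 reach a cap of the path or of a corridor without jumping, and from there the
 state $e_0$.

\item[(ii)] From an entry state of a non-root cell, the first jump uses a
 child slot of that cell with probability at most $1/4$. Every other jump
 lowers the level by one.

 Indeed, to leave by a child slot the chain must enter a corridor from the
 path. Once it does so, it either passes both corridor nodes, which has
 probability $d^{-2}\le1/4$, or leaves the cell by a drain.
\end{itemize}

Put $U=2/q+2^{\mathrm{level}}$, and $U=0$ after the killing. Start the chain at
an entry state, and let $U$ and $U'$ be the values at times $0$ and $\sigma$.
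A jump raises the level by at most one, so $U'\le2U$. In a non-root cell,
fact~(ii) gives
\[
 \EE U'\le\frac2q+\Bigl(\frac34\cdot\frac12+\frac14\cdot2\Bigr)
   2^{\mathrm{level}}=U-\frac18\,2^{\mathrm{level}}.
\]
In the root cell, fact~(i) gives $\EE U'\le(1-q)(2/q+2)\le U-1$. In both cases
$\EE U'\le(1-\epsilon)U$, where $\epsilon=1/(8+16/q)$.

By (i) there is a $\theta=\theta(j)\in(1,2)$ with
$\EE\theta^\sigma\le1+\epsilon/4$ from every state. From an entry state we
then have
\[
 \EE[\theta^\sigma U']\le\EE U'+2U\,\EE[\theta^\sigma-1]\le(1-\epsilon/2)U .
\]
Let $\tau_i$ be the time of the $i$-th jump, with $\tau_0=0$, and let $\tau$
be the killing time. Since $U\ge1$ before the killing, iteration gives
$\EE[\theta^{\tau_i};\,\tau_i<\tau]\le(1-\epsilon/2)^iU$. In particular,
$\tau$ is finite almost surely. Summing over the number of jumps before the
killing,
\[
 \EE\theta^\tau\le(1+\epsilon/4)\sum_{i\ge0}(1-\epsilon/2)^iU\le4U/\epsilon .
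\]
From an arbitrary state we first run the chain up to time $\sigma$, and obtain
$\EE\theta^\tau\le16U/\epsilon$.

Define $\psi$ to be $\EE\theta^\tau$, as a function of the initial state. Then
$\psi\ge1$, and conditioning on the first step gives
$\psi\ge\theta\,(Q/d)\psi$. The lemma follows with $\rho_0=d/\theta$ and
$C_0=16(1+2/q)/\epsilon$.

\subsection{Proof of Lemma~\ref{lem:fail}}
\label{app:fail}

\paragraph{The strong part.}
Let $\mathsf{S}$ be the open graph formed by the traps, their links, and
$\Pad_1$. Its stubs are its edges to the copies of $f_+$, $f_-$, and $f_0$.
This graph is $(2r+1)$-separated. Indeed, a walk from a stub to a stub that
visits $\Pad_1$ contains a walk between two stubs of $\Pad_1$. A walk that
does not visit $\Pad_1$ stays in one trap. Together with the deleted edge it
then contains a cycle of the graph from Step~4, and its size is at least the
length of this cycle.

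On $\mathsf{S}$, let $\tilde\mu$, $\tilde\nu$, $\tilde B$, and $\tilde\lambda$
be obtained by changing all signs at the variable nodes of the traps. Each
check of $\mathsf{S}$ has zero or two edges to the traps. The new quantities
therefore satisfy~\eqref{eq:check} at these checks and~\eqref{eq:var} at all
variable nodes of $\mathsf{S}$, with $\tilde\lambda_v=1$.

For an edge $e$ of $\mathsf{S}$, let $\delta(e)\ge1$ be the least size of a
walk that enters by a stub and ends by leaving $v(e)$ along $e$. Put
$\delta(e)=\infty$ if there is no such walk. If $e$ is itself a stub, then
$\delta(e)>2r+1$. Define
\[
 \phi(e)=\begin{cases}
   1-(C+1)\rho_2^{-\delta(e)}&\text{if }\delta(e)\le r,\\
   1&\text{otherwise,}\end{cases}
 \qquad
 y(e)=\begin{cases}
   -C&\text{if $e$ is a stub,}\\
   \displaystyle\min_{e'\ne e,\ f(e')=f(e)}\phi(e')&\text{otherwise.}
 \end{cases}
\]
At each variable node, at most one edge has $y(e)<1$. Two such edges would
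give two walks from stubs, each of size at most $r+1$, that arrive at this
node by different edges. These would combine into a walk of size at most
$2r+1$ between stubs. We claim that
\begin{equation}
 \sum_{e'\ne e,\ v(e')=v(e)}y(e')\ge\rho_2\,\phi(e).
 \label{eq:sub}
\end{equation}
If all $d$ terms equal one, this is clear. Otherwise the sum equals
$d-(C+1)\rho_2^{-i}$ for some $0\le i\le r$, where $i=0$ corresponds to a
stub, and $\delta(e)\le i+1$. If $i<r$, then
$\rho_2\phi(e)\le\rho_2-(C+1)\rho_2^{-i}$, which gives the claim. If $i=r$,
the sum is at least $\rho_2$ by~\eqref{eq:r}.

\paragraph{The first iterations.}
Let $m_t$ be the message in the noiseless $(j,k)$-regular graph, so that
\[
 m_0=1,\qquad
 m_{t+1}=(1-\alpha)m_t+\alpha\bigl(1+d\,\Phi(m_t,\dots,m_t)\bigr).
\]
All checks of $\G$ have degree $k$. Induction on $t$ gives
\begin{equation}
 |\mu_e(t)|\le m_t\ \text{ on all edges of }\G,\qquad
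 \tilde\mu_e(t)=m_t\ \text{ on the edges of $\mathsf{S}$ with }\delta(e)>t.
 \label{eq:early}
\end{equation}
The first statement uses the monotonicity of $|\Phi|$. The second holds
because no stub has yet influenced the message.

\paragraph{The induction.}
On each funnel put $x_t(e)=|\mu_e(t)|$ and
$x_t(\Delta)=|\mu_{e'_+}(t)-\mu_{e'_-}(t)|$. We prove simultaneously that, for
all $t\ge0$,
\begin{align}
 x_t&\le C_1\bar\rho_1^{\,t}\,\psi&&\text{on every funnel},\label{eq:weak}\\
 \tilde\mu_e(t)&\ge\bar\rho_2^{\,t}\,\phi(e)
   &&\text{for every edge $e$ of }\mathsf{S}.\label{eq:strong}
\end{align}
Both statements hold for $t=0$. Suppose that they hold at time $t$.

We first show that on every stub $e$ of $\mathsf{S}$, the message
$\tilde\mu_e(t)$ is positive and at least as large as $|\mu_{e'_+}(t)|$ and
$|\mu_{e'_-}(t)|$. For $t<r$ this follows from~\eqref{eq:early}. For $t\ge r$
it follows from $\phi(e)=1$ and~\eqref{eq:r}, since
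$\tilde\mu_e(t)\ge\bar\rho_2^{\,t}\ge C\bar\rho_1^{\,t}\ge|\mu_{e'_\pm}(t)|$.

In terms of the original signs, all messages from $\mathsf{S}$ to $f_+$ are
positive, and exactly one message from $\mathsf{S}$ to $f_-$ is negative.
By~\eqref{eq:Phi}, $\nu_{e_+}(t)$ is thus within $\kappa$ of $\mu_{e'_+}(t)$,
and $\nu_{e_-}(t)$ is within $\kappa$ of $-\mu_{e'_-}(t)$. Consequently,
\begin{equation}
 |\nu_{e_+}(t)+\nu_{e_-}(t)|\le x_t(\Delta)+2\kappa.
 \label{eq:cancel}
\end{equation}
Next, subtract the two instances of~\eqref{eq:var} for $e'_+$ and $e'_-$. All
common terms cancel, and~\eqref{eq:partner} gives
\[
 x_{t+1}(\Delta)\le(1-\alpha)x_t(\Delta)+\alpha\bigl(x_t(e_+)+x_t(e_-)\bigr).
\]
For the state $e_0$ we use~\eqref{eq:cancel} and~\eqref{eq:partner}, and for
the other funnel edges we use~\eqref{eq:partner} alone. Since $1+2\kappa\le2$,
we obtain $x_{t+1}\le(1-\alpha)x_t+\alpha(2+Qx_t)$ in every state. By
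Lemma~\ref{lem:drift} and the choice of $C_1$,
\[
 2+Qx_t\le2+\rho_0C_1\bar\rho_1^{\,t}\psi\le\rho_1C_1\bar\rho_1^{\,t}\psi .
\]
This proves~\eqref{eq:weak} at time $t+1$.

Each stub $e$ of $\mathsf{S}$ ends at a check that also has an edge from a
root cell. By~\eqref{eq:weak} at time $t$,
\begin{equation}
 |\tilde\nu_e(t)|\le C\bar\rho_1^{\,t}\qquad\text{for every stub }e.
 \label{eq:inject}
\end{equation}
Together with~\eqref{eq:Phi} and~\eqref{eq:strong}, this gives
$\tilde\nu_e(t)\ge\bar\rho_2^{\,t}y(e)-\kappa$ on all edges of $\mathsf{S}$.
Using~\eqref{eq:sub} and $d\kappa\le1$, we conclude that
\[
 \tilde\mu_e(t+1)\ge(1-\alpha)\bar\rho_2^{\,t}\phi(e)
   +\alpha\bigl(1-d\kappa+\rho_2\bar\rho_2^{\,t}\phi(e)\bigr)
 \ge\bar\rho_2^{\,t+1}\phi(e).
\]
This proves~\eqref{eq:strong} at time $t+1$ and completes the induction.

\paragraph{The belief.}
Let $u$ be the trap node adjacent to $f_-$. Its stub has $y<1$, so its other
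$d$ edges have $y=1$. We have $\tilde B_u(0)=1$.

For $t<r$, by~\eqref{eq:early}, each of these $d$ edges carries the message
$\tilde\nu(t)=\Phi(m_t,\dots,m_t)$, and the message on the stub has at most
this magnitude. Hence $\tilde B_u(t+1)\ge1$.

For $t\ge r$, each of the $d$ edges carries at least
$\bar\rho_2^{\,t}-\kappa$. The stub carries at least $-\bar\rho_2^{\,t}$,
by~\eqref{eq:inject} and~\eqref{eq:r}. Hence
\[
 \tilde B_u(t+1)\ge1-d\kappa+(d-1)\bar\rho_2^{\,t}\ge1 .
\]
Since $B_u=-\tilde B_u$, the lemma follows.

\end{document}
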